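# Optimal estimation of an SU(d) operation when particles are lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $U\in SU(d)$ acts in parallel on $N$ particles, and $k$ of them are then lost, at positions revealed only to the observer. For fixed $d$ and $N-k\to\infty$, we prove that the optimal fidelity risk is asymptotic to $C_d(k)/(N(N-k))$. The constant is the ground state energy of an explicit Schrödinger operator on density matrices, whose potential comes from the Wigner–Yanase metric. No ancilla is needed to reach this risk if the lost fraction stays bounded below one half. If that fraction tends to a limit above one half, every strategy without ancilla is worse by a constant factor.

## I. Introduction

How much of the $1/N^2$ rate for estimating a unitary operation remains when some of the $N$ particles never reach the detector? And can one still do without an ancilla?

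For the lossless problem, the form of the optimal input and measurement was found in [1, 2]. For qubits, the rate $1/N^2$ was then reached without an ancilla [3], by letting the multiplicity spaces of $U^{\otimes N}$ play its part. Kahn [4] extended both the rate and this "self-entanglement" to every $SU(d)$, leaving the best constant open. Through the equivalence with port-based teleportation [5], that constant is at most a Dirichlet eigenvalue [6]. Equality was proved for $d\le3$ and conjectured for all $d$ in [7].

Loss has mostly been studied for a single phase. There a fixed loss rate brings the risk back to order $1/N$ [8], and optimal inputs are described by one-dimensional Schrödinger equations [9]. An ancilla gives no asymptotic gain at any erasure rate [10].

Less is known for a whole unitary group. The purification method [11] gives multiparameter lower bounds of order $1/N$ at a fixed noise rate [12], without separating strategies with and without an ancilla. In [13], a reference frame is protected against $k$ erasures by splitting it into independent groups, one of which survives. With $k+1$ groups this guarantees a risk of order $(k+1)^2/N^2$. Related tasks are covariant error correction, where random symmetric encodings are nearly optimal [14], and the purification of noisy unitaries [15].

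We determine here the optimal risk with $k$ losses, constant included, for parallel strategies with $d$ fixed and $N-k\to\infty$. It is asymptotic to
$$\frac{C_d(k)}{N(N-k)},$$
with $C_d(k)$ defined in (2.2) and $C_d(k)\sim(d^2-1)k/4$ for large $k$. The case $k=0$ is the formula conjectured in [7], but our subject is $k\geq1$. Two features then appear that a single phase does not have.

First, the price of a loss is measured by the Wigner–Yanase metric. The quantum Fisher metric gives a smaller potential, which is not the right one.

Second, self-entanglement has a threshold. It is asymptotically optimal when $\limsup k/N<1/2$. When $k/N\to\varepsilon>1/2$, giving up the ancilla multiplies the risk by at least $1+(2\varepsilon-1)/(\varepsilon d)$ in the limit.

Section II sets up the problem. Sections III and IV contain the lower bounds, for many and for few losses. Section V bounds the risk of a family of strategies by a sum of squares, which Section VI evaluates for suitable coefficients. Section VII removes the ancilla. The results are collected in Theorem VIII.1.

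## II. Description of the problem with losses

Fix $d\ge2$ and put $p=d^2-1$. Let $T_1,\dots,T_p$ be traceless Hermitian matrices with $\operatorname{Tr}T_aT_b=\delta_{ab}$, so that $\sum_aT_a^2=(p/d)\mathbf 1$.

An input state is prepared on $(\mathbb C^d)^{\otimes N}$ and a noiseless ancilla, and $U^{\otimes N}$ acts on the particles. A set $L$ of $k$ particles is lost. We call $S$ the set of the $n=N-k$ survivors, and $E=(\mathbb C^d)^{\otimes k}$ the space of the lost particles. The observer is told $L$, measures the survivors and the ancilla, and outputs $\hat U$. The cost is
$$\Delta(W)=1-\frac{|\operatorname{Tr}W|^2}{d^2},\qquad W=\hat U^{-1}U .$$
The action of $U$ on the lost particles cannot be observed, and we omit it.

Let $R(N,k)$ be the infimum of the mean cost when $U$ is Haar distributed and $L$ is uniform. Let $R^0(N,k)$ be the same infimum without an ancilla. By linearity, pure inputs suffice in both cases. Our upper bounds will hold for each $U$ and each $L$, so they cover the worst-case risks as well.

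Let $\Omega$ be the set of positive definite density matrices on $\mathbb C^d$. It is open and convex in the affine space of Hermitian matrices of trace one, which we give the Hilbert–Schmidt metric. For $\rho\in\Omega$ with eigenvalues $x_i$, set
$$v(\rho)=\sum_{i\ne j}\frac1{(\sqrt{x_i}+\sqrt{x_j})^2}+\Big(1-\frac1d\Big)\sum_i\frac1{4x_i}.\tag{2.1}$$
This equals $\|\nabla\sqrt\rho\|^2$, which is the trace of the Wigner–Yanase metric [16] up to normalization. For real $k\ge0$ define
$$\mathcal E_k(f)=\frac1d\int_\Omega\big(|\nabla f|^2+k\,v f^2\big)\,d\rho,\qquad C_d(k)=\inf\Big\{\mathcal E_k(f): f\in H^1_0(\Omega),\ \int f^2=1\Big\}.\tag{2.2}$$

Write $\rho=gxg^{-1}$ with $x$ diagonal. Then $d\rho$ is proportional to $\prod_{i<j}(x_i-x_j)^2\,dx\,dg$. Call a normalized real $f$ *admissible* if it is smooth, invariant under conjugation, and compactly supported among the matrices of $\Omega$ with distinct eigenvalues. We then view $f$ as a function of $x$.

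Admissible functions suffice in (2.2). Indeed $v=O(1/\operatorname{dist}(\rho,\partial\Omega))$, so Hardy's inequality makes $\mathcal E_k$ continuous on $H^1_0$, and we may start from $f\in C_c^\infty(\Omega)$. Replacing $f^2$ by its average over conjugations does not increase $\mathcal E_k$, and a radial mollifier restores smoothness. Finally, we cut $f$ off where two eigenvalues are within $t$ of each other. This creates a gradient $O(1/t)$ on a volume $O(t^3)$, which is negligible as $t\to0$.

## III. Lower bounds when many particles are lost

Let $\psi$ be a pure input, and use the real scalar product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For a set $A$ of particles, let $P_A$ be the orthogonal projection onto
$$\{K\psi: K\text{ Hermitian, acting on }A\}.$$
With $H_a=\sum_{i=1}^NT_a^{(i)}$, define
$$I_j=\mathbb E\sum_a\|(1-P_A)H_a\psi\|^2,\qquad s_j=\mathbb E\sum_a\|(1-P_A)T_a^{(i)}\psi\|^2 .$$
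Here $A$ is a uniform set of size $j$, and $i$ is uniform outside $A$. The projections increase with $A$, so both sequences are non-increasing. Also $s_j\le p/d$.

The first lemma is a van Trees inequality [17] on the group, combined with the purification method [11].

**Lemma III.1.** *The mean cost $R$ of any strategy with input $\psi$ satisfies*
$$R\,I_k\ge\frac{p^2}{4d}\Big(1-\frac{d^2R}{p}\Big)^2 .$$

*Proof.* Let $\partial_a$ be the derivative along $Ue^{itT_a}$. From $\sum_a|\operatorname{Tr}WT_a|^2=d\,\Delta(W)$ we get
$$\sum_a\partial_a^2\Delta=2d\,(p/d^2-\Delta),\qquad\sum_a(\partial_a\Delta)^2\le4\Delta/d .$$
Fix $L$, let $M$ be the POVM, and put $\psi_U=U^{\otimes S}\psi$ and $y_a=(1-P_L)H_a\psi$. A Hermitian $K$ acting on $L$ commutes with $M$, so $\operatorname{Re}\langle\psi_U,M(d\hat U)\,iK\psi_U\rangle=0$. Hence
$$\partial_a\langle\psi_U,M(d\hat U)\psi_U\rangle=2\operatorname{Re}\langle\psi_U,M(d\hat U)\,iU^{\otimes S}y_a\rangle .$$
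Integrate by parts in $U$, average over $L$, and apply Cauchy–Schwarz. This gives $2d\,|p/d^2-R|\le2(4R/d)^{1/2}I_k^{1/2}$. ∎

If $I_k=0$ then $R=p/d^2$, the cost of a blind guess. We may therefore assume $I_k>0$, and follow what is lost one particle at a time.

**Lemma III.2.** $\displaystyle \frac1{I_k}\ge\sum_{j=0}^{k-1}\frac1{(N-j)^2s_j}$.

*Proof.* Fix $A$ of size $j$. In the direct sum over $a$, let $y=((1-P_A)H_a\psi)_a$ and $t_i=((1-P_A)T_a^{(i)}\psi)_a$. Then $y=\sum_{i\notin A}t_i$, so $\mathbb E\operatorname{Re}\langle y,t_i\rangle=I_j/(N-j)$.

The components of $t_i$ lie in the range of $P_{A\cup\{i\}}$. Adding $i$ to $A$ therefore lowers $\|y\|^2$ by at least $(\operatorname{Re}\langle y,t_i\rangle)^2/\|t_i\|^2$. By Cauchy–Schwarz,
$$I_j-I_{j+1}\ge\frac{I_j^2}{(N-j)^2s_j}.$$
Divide by $I_jI_{j+1}\le I_j^2$ and sum over $j$. ∎

Without an ancilla, the bound $s_j\le p/d$ can be improved once half of the particles are gone. The reason is the following monogamy inequality.

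**Lemma III.3.** *Let $\psi$ be a pure state of one particle and two finite systems $A$ and $B$, with $T_a$ acting on the particle. Then*
$$\sum_a\|(1-P_A)T_a\psi\|^2+\sum_a\|(1-P_B)T_a\psi\|^2\le2(d-1).$$

*Proof.* Add $T_0=\mathbf 1/\sqrt d$ to the basis, and put $q_A=\sum_{a=0}^p\|P_AT_a\psi\|^2$. Since $\sum_{a=0}^p\|T_a\psi\|^2=d$ and $P_A\psi=P_B\psi=\psi$, the claim is that $q_A+q_B\ge2$.

Write $\psi=\sum\psi_{\alpha\gamma}\otimes|\alpha\rangle\otimes|\gamma\rangle$ with $\psi_{\alpha\gamma}\in\mathbb C^d$. Here $|\alpha\rangle$ and $|\gamma\rangle$ are eigenvectors of the marginals on $A$ and $B$, with nonzero eigenvalues $r_\alpha$ and $r'_\gamma$. Maximizing $2\operatorname{Re}\langle K\psi,T_a\psi\rangle-\|K\psi\|^2$ over Hermitian $K$ gives
$$\|P_AT_a\psi\|^2=\sum_{\alpha,\beta}\frac2{r_\alpha+r_\beta}\Big|\sum_\gamma\langle\psi_{\beta\gamma},T_a\psi_{\alpha\gamma}\rangle\Big|^2 .$$
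Summing over $a$,
$$q_A=\sum_{\gamma,\delta}\ \sum_{\alpha,\beta}\frac2{r_\alpha+r_\beta}\,\langle\psi_{\alpha\delta},\psi_{\alpha\gamma}\rangle\overline{\langle\psi_{\beta\delta},\psi_{\beta\gamma}\rangle}.$$

The kernel $2/(r+r')=2\int_0^\infty e^{-tr}e^{-tr'}dt$ is positive semidefinite. So every pair $(\gamma,\delta)$ contributes a nonnegative amount, and we keep only $\gamma=\delta$. For the same reason, the functional
$$\mathcal J(\nu)=\iint\frac2{r+r'}\,d\nu(r)\,d\nu(r')$$
is convex.

Draw $(\alpha,\gamma)$ with probability $\|\psi_{\alpha\gamma}\|^2$. Let $\nu$ be the law of $r_\alpha/r'_\gamma$, and $\nu_\gamma$ its law given $\gamma$. The terms we kept give
$$q_A\ge\sum_\gamma r'_\gamma\,\mathcal J(\nu_\gamma)\ge\mathcal J(\nu).$$
Likewise $q_B\ge\mathcal J(\check\nu)$, where $\check\nu$ is the law of the reciprocal. Thus $q_A+q_B\ge2\mathcal J(\bar\nu)$ with $\bar\nu=(\nu+\check\nu)/2$.

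Let $e^{2\theta}$ and $e^{2\theta'}$ be independent with law $\bar\nu$, so that $\theta$ and $\theta'$ are symmetric. Averaging over a change of both signs,
$$\mathcal J(\bar\nu)=\mathbb E\,\frac{e^{-\theta-\theta'}}{\cosh(\theta-\theta')}=\mathbb E\,\frac{\cosh(\theta+\theta')}{\cosh(\theta-\theta')}.$$
Changing the sign of $\theta'$ alone inverts the last ratio. Its mean is therefore at least $1$. ∎

For an input without ancilla, Lemma III.3 gives $s_j+s_{N-1-j}\le2(d-1)$. By monotonicity,
$$\frac1{s_j}\ge\frac1{d-1}=\frac dp\Big(1+\frac1d\Big)\qquad\text{for }j\ge\frac{N-1}2 .$$
We insert this, or $1/s_j\ge d/p$, in Lemma III.2, and use $m^{-2}\ge m^{-1}-(m+1)^{-1}$. Lemma III.1 then yields, as $n\to\infty$,
$$R(N,k)\ge(1-o(1))\frac{pk}{4Nn},\tag{3.1}$$
$$R^0(N,k)\ge(1-o(1))\frac p{4Nn}\Big(k+\frac{(2k-N-1)_+}d\Big).\tag{3.2}$$
Bound (3.1) is of the kind obtained in [12]. The additional term in (3.2) will give the threshold.

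## IV. Why the constant cannot be smaller when few particles are lost

In this section $k$ is fixed, and we prove
$$\liminf_{N\to\infty}N^2R(N,k)\ge C_d(k).\tag{4.1}$$
We regard a vector $\Phi\in E\otimes\mathcal K$ as a matrix with rows indexed by $E$. Thus $\Phi\Phi^*$ is its partial trace over the auxiliary space $\mathcal K$.

A sequence of strategies will converge to a field of purifications of $\rho^{\otimes k}$, and the rescaled risk will dominate its Dirichlet energy. The key point is that no such field has less energy than the square root.

**Lemma IV.1.** *Let $\Phi$ be an $H^1$ function on the Hermitian matrices of trace one, with values in $E\otimes\ell^2$. Suppose that $\Phi\Phi^*=f^2\rho^{\otimes k}$, where $f\geq 0$ is invariant under conjugation and vanishes outside $\Omega$. Then*
$$\int\|\nabla\Phi\|^2d\rho\ge d\,\mathcal E_k(f).$$

*Proof.* Write $\rho=gxg^{-1}$ with distinct $x_i>0$. Let $\Lambda_{ij}$ be the complexified left-invariant vector field on $SU(d)$ associated with the matrix $|i\rangle\langle j|$. In these coordinates,
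$$\|\nabla\Phi\|^2=\|\nabla_x\Phi\|^2+\sum_{i\ne j}\frac{\|\Lambda_{ij}\Phi\|^2}{(x_i-x_j)^2},$$
where $\nabla_x$ is taken within the hyperplane $\sum x_i=1$.

Consider first the term in $\nabla_x$. The component of $\Phi$ along $g^{\otimes k}|i_1\dots i_k\rangle$ has norm $f\sqrt{x_{i_1}\cdots x_{i_k}}$. The gradient of a vector dominates that of its norm, and $(\sqrt{x_i})_i$ is a unit vector. Hence
$$\|\nabla_x\Phi\|^2\ge|\nabla f|^2+kf^2\Big(1-\frac1d\Big)\sum_i\frac1{4x_i}.$$

For the other terms, fix $x$ and work in $L^2(dg)$. For almost every $x$, the function $g\mapsto\Phi$ is in $H^1$. The adjoint of $\Lambda_{ij}$ is $\Lambda_{ji}$. Their commutator is a derivative along the diagonal torus, under which $\Phi$ is right-invariant. Therefore
$$\|\Lambda_{ij}\Phi\|_{L^2}=\|\Lambda_{ji}\Phi\|_{L^2}.\tag{4.2}$$

Let $e_{ij}$ be the sum of $|i\rangle\langle j|$ over the $k$ factors of $E$, and let a tilde denote conjugation by $g^{\otimes k}$. The complex conjugate of $\Lambda_{ij}$ is $-\Lambda_{ji}$, so differentiating the constraint gives
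$$(\Lambda_{ij}\Phi)\Phi^*-\Phi(\Lambda_{ji}\Phi)^*=f^2\,[\tilde e_{ij},\rho^{\otimes k}].$$
Multiply by $\tilde e_{ji}$ and take the trace:
$$\langle\tilde e_{ij}\Phi,\Lambda_{ij}\Phi\rangle-\langle\Lambda_{ji}\Phi,\tilde e_{ji}\Phi\rangle=kf^2(x_j-x_i).$$
The constraint also gives $\|\tilde e_{ij}\Phi\|^2=kf^2x_j$. Integrating over $g$, and using Cauchy–Schwarz and (4.2),
$$\frac{\|\Lambda_{ij}\Phi\|_{L^2}^2}{(x_i-x_j)^2}\ge\frac{kf^2}{(\sqrt{x_i}+\sqrt{x_j})^2}.$$
The sum of all these terms is $|\nabla f|^2+kvf^2$. ∎

Minimizing over purifications separately at each point would give the Fisher metric, with $2(x_i+x_j)$ in place of $(\sqrt{x_i}+\sqrt{x_j})^2$. The improvement comes from (4.2), which holds only after integration over an orbit.

Now take a sequence of strategies whose mean costs satisfy $N^2R\to c<\infty$. We construct $\Phi$ in three steps.

*Symmetrization.* Fix $L$. We may take the ancilla finite dimensional, so the POVM has a density $m(\hat U)$ with respect to its trace. Let $F(W)$ be the square-integrable function $\hat U\mapsto m(\hat U)^{1/2}(\hat UW)^{\otimes S}\psi$. It is a vector in a space $E\otimes\mathcal K$. Substituting $U=\hat UW$ shows that $\int\Delta\|F\|^2dW$ is the mean cost given $L$. It also shows that
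$$\int F(WY)F(W)^*\,dW=\operatorname{Tr}_S\big[(Y^{\otimes n}\otimes\mathbf 1_E)\,\sigma\big],\qquad Y\in SU(d),\tag{4.3}$$
where $\sigma$ is the marginal of $\psi$ on the $N$ particles.

Take the normalized direct sum of these functions over all orderings of the particles, $L$ being the last $k$. Then take the direct integral of $g^{\otimes k}F(g^{-1}Wg)$ over $g\in SU(d)$. The new $F$ satisfies $\int\Delta\|F\|^2=R$. It satisfies (4.3) with $\sigma$ averaged over permutations and over conjugation by $g^{\otimes N}$. The integrand of (4.3) is invariant under the centre of $SU(d)$. Differentiating (4.3) twice gives $\|\partial_aF\|_{L^2}\le N$.

*Rescaling.* Use the chart $X\mapsto e^{iX}$ on a small ball of traceless Hermitian matrices, whose $d$ translates by the centre are disjoint. There $\Delta(e^{iX})=|X|^2/d+O(|X|^4)$. Away from the centre, $\Delta$ is bounded below.

Let $j_0$ be the density of Haar measure at $X=0$. Let $h$ be a smooth cutoff in the chart, equal to $1$ near $0$. Put
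$$G_N(X)=(d\,j_0N^{-p})^{1/2}\,h(X/N)\,F(e^{iX/N}).$$
By Markov's inequality, $\|F\|^2$ has mass $O(b^{-2})$ at distance more than $b/N$ from the centre. So $\|G_N\|_{L^2}\to1$. The bounds on $R$ and on $\partial_aF$ show that $|X|G_N$ and $\nabla G_N$ are bounded in $L^2$.

The operators $\gamma_N=\operatorname{Tr}_{\mathcal K}|G_N\rangle\langle G_N|$ on $L^2(\mathbb R^p;E)$ thus have bounded energy for $-\nabla^2+|X|^2$. This operator has compact resolvent, so a subsequence of $\gamma_N$ converges in trace norm to a state $\gamma$. Let $G\in L^2(\mathbb R^p;E\otimes\ell^2)$ purify $\gamma$. Passing to the limit on $|X|\le b$, and then letting $b\to\infty$,
$$\int|X|^2\|G\|^2dX\le d\,c.\tag{4.4}$$

*The limiting constraint.* Along a further subsequence, the $l$-particle marginal of $\sigma$ converges for every $l$. The limits are consistent and permutation invariant. By the quantum de Finetti theorem [18], they equal $\int\rho^{\otimes l}d\pi(\rho)$ for a unique probability measure $\pi$ on $\bar\Omega$. Uniqueness makes $\pi$ invariant under conjugation.

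Take $Y=e^{iZ/N}$ in (4.3). On the right, expand $(\mathbf 1+(Y-\mathbf 1))^{\otimes n}$. The term of order $l$ is bounded by $|Z|^l/l!$, so we may pass to the limit term by term.

On the left, the region $|X|>b$ contributes $O(1/b)$. For $|X|\le b$ we have $e^{iX/N}e^{iZ/N}=e^{i(X+Z+O(1/N))/N}$, with the error $O(1/N)$ in $C^1$. This error is negligible because $\nabla G_N$ is bounded in $L^2$. We obtain
$$\int G(X+Z)G(X)^*dX=\int e^{i\operatorname{Tr}\rho Z}\rho^{\otimes k}\,d\pi(\rho).$$

Write $G(X)=(2\pi)^{-p/2}\int e^{i\operatorname{Tr}\rho X}\Phi(\rho)\,d\rho$. The last identity says that $\Phi\Phi^*d\rho=\rho^{\otimes k}d\pi$. Hence $d\pi=f^2d\rho$ with $f=\|\Phi\|$, and $\Phi\Phi^*=f^2\rho^{\otimes k}$. By (4.4), $\int\|\nabla\Phi\|^2\le dc$. The function $f$ is in $H^1$ and vanishes outside the convex set $\Omega$, so it belongs to $H_0^1(\Omega)$. Lemma IV.1 gives
$$c\ge\mathcal E_k(f),\tag{4.5}$$
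which proves (4.1).

## V. A formula bounding the risk

We use the Schur–Weyl decomposition $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal H_\lambda\otimes\mathbb C^{M_\lambda}$; see [19] for the standard facts below. Write $D_\lambda=\dim\mathcal H_\lambda$, $U^\lambda$ for the representation on $\mathcal H_\lambda$, and $\Pi_\lambda$ for the isotypic projection. The content $\operatorname{ct}$ of a box is its column minus its row. We have
$$\frac{D_\lambda}{M_\lambda}=\frac1{N!}\prod_{\Box\in\lambda}(d+\operatorname{ct}\Box),\qquad M_\lambda=\frac{N!}{\prod_i\lambda_i!}\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{\lambda_i+j-i}.\tag{5.1}$$

Our input is a purification of
$$\sigma=\sum_\lambda c_\lambda^2\frac{\Pi_\lambda}{D_\lambda M_\lambda},\qquad c_\lambda\geq0,\quad\sum_\lambda c_\lambda^2=1 .$$
Fix $L$, and let $\mu$ label the Schur–Weyl blocks of the survivors. Then
$$(\mathbb C^d)^{\otimes N}=\bigoplus_\mu(\mathcal H_\mu\otimes E)\otimes\mathbb C^{M_\mu},\qquad\sigma=\bigoplus_\mu A_\mu\otimes\frac{\mathbf 1}{M_\mu}.\tag{5.2}$$
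A vector $\phi$ of the particles and the ancilla is a family of matrices $\phi_\mu$. Their rows are indexed by $\mathcal H_\mu\otimes E$, and their columns by the multiplicity space and the ancilla.

Given contractions $O_\mu$ of the same shape, map $\phi$ to the function
$$\hat U\longmapsto\sum_\mu\sqrt{D_\mu}\,\operatorname{Tr}_{\mathcal H_\mu}\big[(\hat U^\mu)^{-1}\phi_\mu O_\mu^*\big]\in\operatorname{End}(E).\tag{5.3}$$
By Schur orthogonality, this is a contraction into $L^2(SU(d);\operatorname{End}E)$. It does not touch the row index in $E$. The squared norm of (5.3) is therefore the outcome density of a sub-normalized POVM on the observer's systems, which we complete arbitrarily. For $k=0$ this is the measurement of [2, 4].

If $\phi$ purifies $\sigma$, then $\phi_\mu\phi_\mu^*=A_\mu$, and we take $O_\mu$ from the polar decomposition $\phi_\mu=A_\mu^{1/2}O_\mu$. After $U$ has acted, (5.3) becomes
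$$F_z(W)=\sum_{\mu,\lambda}z(\mu,\lambda)\frac{D_\mu}{M_\mu}\operatorname{Tr}_S\big[W^{\otimes S}\Pi_\mu\Pi_\lambda\big],\qquad z(\mu,\lambda)=c_\lambda\sqrt{\frac{M_\mu}{D_\mu D_\lambda M_\lambda}} .$$
It has norm one. With $\chi(W)=\operatorname{Tr}W$, the risk is $r=1-\|\chi F_z\|^2/d^2$ for every $U$ and every $L$.

To multiply by $\chi$, introduce a fictitious particle $*$. Let $\mu'$ label the blocks of $S\cup\{*\}$, and $\lambda'$ those of all $N+1$ particles. Set
$$Q(\mu,\lambda,\mu',\lambda')=\frac{D_\mu}{dM_\mu}\operatorname{Tr}\big[\Pi_\mu\Pi_\lambda\Pi_{\mu'}\Pi_{\lambda'}\big].$$
Among these four projections, only $\Pi_\lambda$ and $\Pi_{\mu'}$ may fail to commute. In particular $Q\ge0$.

**Lemma V.1.** *For every real function $z'(\mu',\lambda')$ that vanishes when $\mu'_d=0$,*
$$r\le\sum Q\,(z-z')^2 .$$

*Proof.* For any operator $B$ on the $N$ particles, Schur orthogonality gives
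$$\big\langle F_z,\operatorname{Tr}_S[W^{\otimes S}B]\big\rangle=\sum z\operatorname{Tr}[\Pi_\mu\Pi_\lambda B].$$
Define $F_{z'}$ in the same way as $F_z$, with $S\cup\{*\}$ in place of $S$. This identity and its analogue for $F_{z'}$ give
$$\|F_z\|^2=\sum Qz^2,\qquad\frac1d\langle F_{z'},\chi F_z\rangle=\sum Qzz',\qquad\|F_{z'}\|^2=\sum z'^2\frac{D_{\mu'}}{M_{\mu'}}\operatorname{Tr}[\Pi_{\mu'}\Pi_{\lambda'}].$$
By the branching rule, $\operatorname{Tr}[\Pi_\mu\Pi_{\mu'}\Pi_{\lambda'}]$ equals $(M_\mu/M_{\mu'})\operatorname{Tr}[\Pi_{\mu'}\Pi_{\lambda'}]$ if $\mu\subset\mu'$, and zero otherwise. If $\mu'_d>0$, decomposing $\mathcal H_{\mu'}\otimes(\mathbb C^d)^*$ gives $\sum_{\mu\subset\mu'}D_\mu=dD_{\mu'}$. Hence $\|F_{z'}\|^2=\sum Qz'^2$. We conclude by
$$\|\chi F_z/d\|^2\ge2\langle F_{z'},\chi F_z/d\rangle-\|F_{z'}\|^2.\qquad∎$$

## VI. Choice of the coefficients and evaluation of the risk

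Fix an admissible $f$. The approximation in Section II allows us to take $f\ge0$. Put $x=\lambda/N$ and choose
$$c_\lambda=\mathcal N D_\lambda f(x),\tag{6.1}$$
where $\mathcal N$ normalizes. With $\bar e=(1/d,\dots,1/d)$ and a weight $w$ to be chosen, take
$$z'(\mu',\lambda')=\mathcal N\,w(\mu',\lambda')\,f\Big(\frac{\lambda'-\bar e}N\Big)\sqrt{\frac{D_{\lambda'}M_{\mu'}}{M_{\lambda'}D_{\mu'}}}$$
for $\mu'\subset\lambda'$, and $z'=0$ otherwise.

For $\lambda'=\lambda+e_i$, let $\langle\cdot\rangle$ be the state $\Pi_\lambda\Pi_{\lambda'}/(D_{\lambda'}M_\lambda)$. It is invariant under permutations of the $N$ real particles. Let $\mathbb P_{\lambda,i}$ be the law of $(\mu,\mu')$ when $\Pi_\mu\Pi_{\mu'}$ is measured in this state. By (5.1), Lemma V.1 reads
$$r\le\frac{\mathcal N^2}d\sum_{\lambda,i}D_\lambda D_{\lambda+e_i}\ \mathbb E_{\lambda,i}\Big[f(x)-\zeta f\Big(x+\frac{e_i-\bar e}N\Big)\Big]^2,\tag{6.2}$$
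where the square is taken inside the expectation, and
$$\zeta=w\sqrt{\frac yY},\qquad y=\frac{d+\operatorname{ct}(\lambda'/\lambda)}{N+1},\qquad Y=\frac{d+\operatorname{ct}(\mu'/\mu)}{n+1}.$$

For large $N$, only a fixed compact set of $x$ with $x_1>\dots>x_d>0$ contributes. All estimates below are uniform on this set. By Weyl's dimension formula, the weights $\mathcal N^2D_\lambda D_{\lambda+e_i}$ turn the sum over $\lambda$ into a Riemann sum for $d\rho$.

*The law of $\mu$.* By the branching rule, $\mu$ is the shape of the first $n$ entries of a uniform standard tableau of shape $\lambda$. Formula (5.1) gives $M_{\lambda-e_j}/M_\lambda=x_j+O(1/N)$. So for fixed $k$, the difference $\omega=\lambda-\mu$ is asymptotically multinomial with parameters $(k,x)$.

For general $k$, record the row of each entry. This gives a uniform word with letter counts $\lambda$, conditioned to encode a standard tableau. By (5.1), the conditioning event has probability bounded below. Hoeffding's inequality for sampling without replacement [20] then gives
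$$\mathbb P_{\lambda,i}\big(|\mu/n-x|_\infty>\delta\big)\le K_f\,e^{-2n\delta^2}.\tag{6.3}$$

*The added box.* Let $t_s$ be the transposition of $s$ and $*$, and let $J_A=\sum_{s\in A}t_s$. The Jucys–Murphy element $J_S$ equals $\operatorname{ct}(\mu'/\mu)$ on the range of $\Pi_\mu\Pi_{\mu'}$. Similarly $J_S+J_L$ equals $\ell=\lambda_i+1-i$ on the support of $\langle\cdot\rangle$. We compute with moments of these elements, in the manner of [21].

### A. A fixed number of losses

The box is almost always added to the same row in $\mu$ as in $\lambda$. The exceptions have probability of order $N^{-2}$, but each costs a constant in (6.2).

**Lemma VI.1.** *For fixed $k$ and $j\ne i$,*
$$N^2\,\mathbb P_{\lambda,i}(\mu'=\mu+e_j)=\frac{kx_j}{(x_i-x_j)^2}+o(1).$$

*Proof.* In a fixed power of $J_S/N$ or of $(J_S+J_L)/N$, the terms with a repeated index contribute $O(1/N)$. Thus $\langle t_1\cdots t_m\rangle=x_i^m+O(1/N)$.

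The same expansion applies to $\sum_{s<N}(s\,N)$. In the representation $\lambda$ of the symmetric group, this element has eigenvalue $\lambda_j-j$ with relative multiplicity $M_{\lambda-e_j}/M_\lambda$. So an $(m+1)$-cycle of real particles has expectation $\sum_jx_j^{m+1}+O(1/N)$. The product $t_st_1\cdots t_mt_s$, with distinct indices, is such a cycle.

On the support of the state, $J_S-\ell$ acts as $-J_L$. For $h(u)=u^m$, separating equal and distinct indices in $L$ gives
$$\big\langle(J_S-\ell)^2h(J_S/N)\big\rangle=\big\langle J_L\,h(J_S/N)\,J_L\big\rangle=k\sum_jx_jh(x_j)+k(k-1)x_i^2h(x_i)+o(1).$$
Since $\|J_L\|\le k$, this extends to continuous $h$ on $[-1,1]$. When $\mu'=\mu+e_j$, we have $J_S/N=x_j+O(1/N)$. Take $h$ equal to $1$ near $x_j$ and to $0$ near the other coordinates. Uniformity in $x$ follows by compactness. ∎

Choose
$$w=1-\frac1{2Nd}\sum_l\Big(\frac{N(\lambda'_l-\mu'_l)}{\lambda'_l}-k\Big).$$
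For large $N$, $\mu'_d\ge\lambda'_d-k>0$ wherever $z'\neq0$, so Lemma V.1 applies. Put $u_l=\omega_l/x_l-k$, and let $\bar u$ be the average of the $u_l$. Let $f_i$ be the derivative of $f$ along $e_i-\bar e$, so that $\sum_if_i^2=|\nabla f|^2$.

If $\mu'=\mu+e_i$, then $y/Y=1+u_i/N+O(N^{-2})$. The bracket in (6.2) is
$$-\frac1N\Big(f_i+\frac f2(u_i-\bar u)\Big)+O(N^{-2}).$$
In the multinomial limit, $u$ has mean zero and covariance $k(\delta_{lm}/x_l-1)$. Summed over $i$, these events contribute
$$\frac1{N^2}\Big(|\nabla f|^2+kf^2\Big(1-\frac1d\Big)\sum_i\frac1{4x_i}+o(1)\Big).$$

If $\mu'=\mu+e_j$ with $j\ne i$, then $\zeta=\sqrt{x_i/x_j}+O(1/N)$. By Lemma VI.1 this event contributes
$$\frac{f^2}{N^2}\Big(1-\sqrt{\frac{x_i}{x_j}}\Big)^2\frac{kx_j}{(x_i-x_j)^2}+o(N^{-2})=\frac1{N^2}\,\frac{kf^2}{(\sqrt{x_i}+\sqrt{x_j})^2}+o(N^{-2}).$$
We recognize the two parts of (2.1). Therefore
$$\limsup_{N\to\infty} N^2r\le\mathcal E_k(f).\tag{6.4}$$

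### B. A growing number of losses

Put $\tau=k/(Nn)$. On the support of the state, $J_S-n\ell/N$ acts as $\sum_sb_st_s$, where $b_s=k/N$ on $S$ and $b_s=-n/N$ on $L$. We have $\sum b_s=0$ and $\sum b_s^2=nk/N$. By permutation invariance, $J_S$ has mean $n\ell/N$ and variance
$$\frac{nk}N\big(1-\langle t_1t_2\rangle\big),\qquad\text{where }\ \langle t_1t_2\rangle=\frac{\ell^2-N}{N(N-1)}.$$
Moreover $\mathbb E Y-y=(d-\ell/N)\big(\frac1{n+1}-\frac1{N+1}\big)=O(\tau)$. Hence, for all $k$,
$$\mathbb E_{\lambda,i}(Y-y)^2\le\tau\big(1-x_i^2+O(1/n)\big).\tag{6.5}$$

Now let $k\to\infty$ and $n\to\infty$. Fix $\delta<1/(4d)$ and an admissible $f$ supported in $|x-\bar e|_\infty\le\delta$. Let $w$ be the indicator of $|\mu'/n-\lambda'/N|_\infty\le2\delta$. This forces $\mu'_d>0$ wherever $z'\ne0$.

For large $n$, we have $w=1$ whenever $|\mu/n-x|_\infty\le\delta$. This is certain if $k\le\delta n$. Otherwise $\tau\ge\delta/(2n)$, and (6.3) shows that $w=0$ has probability $o(\tau)$.

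When $w=1$, both $y$ and $Y$ are $1/d+O(\delta)$, so
$$(1-\zeta)^2=\frac{(Y-y)^2}{Y(\sqrt Y+\sqrt y)^2}\le\frac{d^2}4\,(1+O(\delta))\,(Y-y)^2 .$$
By (6.5), $\mathbb E_{\lambda,i}(1-\zeta)^2\le\tau\,(p/4+O(\delta)+o(1))$. The bracket in (6.2) is $f(x)(1-\zeta)+O_f(1/N)$, and $N^{-2}=o(\tau)$. Thus
$$r\le\frac k{Nn}\Big(\frac p4+O(\delta)+o(1)\Big),\tag{6.6}$$
where the constant in $O(\delta)$ depends only on $d$.

## VII. Why no ancilla is needed below one half

Without loss, self-entanglement requires $D_\lambda\le M_\lambda$ [3, 4]. By (5.2), the multiplicity space of the survivors must now purify the lost particles as well. This suggests the condition $d^kD_\mu\ll M_\mu$. A single input has to work for every $L$, and we find one by random decoupling, as in [14, 22].

**Lemma VII.1.** *Consider either of the following situations.*

*(a) $f$ is any nonnegative admissible function, and $|L|\le\sqrt N$.*

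*(b) $|L|\le(\frac12-\delta_0)N$ for a fixed $\delta_0>0$, and $f$ is as in Section VI B, with $\delta$ small enough in terms of $\delta_0$ and $d$.*

*Then there is an input without ancilla whose risk exceeds $r$ by an amount exponentially small in $N$, for all $U$ and all such $L$.*

*Proof.* Given $L$, of size $k$, call $\mu$ *good* if $d^kD_\mu\le e^{-\alpha N}M_\mu$. We claim that for some $\alpha>0$ and all large $N$,
$$\sum_{\mu\text{ not good}}\operatorname{Tr}A_\mu\le e^{-\alpha N},\qquad\|\sigma\|_{\rm op}\le e^{-\alpha N}.$$
Indeed $D_\mu$ is polynomially bounded, and (5.1) gives $\log M_\mu\ge nH(\mu/n)-O(\log N)$, where $H$ is the Shannon entropy. The same bound for $M_\lambda$ controls $\|\sigma\|_{\rm op}$. In case (a), $H(\mu/n)$ is bounded below whenever $A_\mu\ne0$, so all such $\mu$ are good. In case (b), take $\delta$ so small that $(\frac12+\delta_0)H\ge\frac12\log d$ within distance $2\delta$ of $\bar e$. All $\mu$ with $\mu/n$ in that range are good, and (6.3) bounds the weight of the others.

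Let $\xi$ be a standard complex Gaussian vector in $(\mathbb C^d)^{\otimes N}$, and put $\psi=\sqrt\sigma\,\xi$. By (5.2),
$$\psi_\mu=A_\mu^{1/2}\,\xi_\mu/\sqrt{M_\mu},$$
where $\xi_\mu$ is a standard Gaussian matrix with $d^kD_\mu$ rows and $M_\mu$ columns.

Let $\mathcal P_L$ be the set of vectors whose good blocks have the form $A_\mu^{1/2}O_\mu$ with $O_\mu O_\mu^*=\mathbf 1$, and whose other blocks vanish. Let $b_L$ be the distance from $\psi$ to $\mathcal P_L$. To bound it, take for $O_\mu$ the polar part of $\xi_\mu$. We have $(\sqrt u-1)^2\le(u-1)^2$ for $u\geq0$, and
$$\mathbb E\big[(\xi_\mu\xi_\mu^*/M_\mu-\mathbf 1)^2\big]=\frac{d^kD_\mu}{M_\mu}\mathbf 1 .$$
It follows that $\mathbb E\,b_L^2\le2e^{-\alpha N}$.

As a function of $\xi$, $b_L$ has Lipschitz constant at most $e^{-\alpha N/2}$. Gaussian concentration gives
$$\mathbb P\big(b_L>(N+2)e^{-\alpha N/2}\big)\le e^{-N^2}.$$
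There are at most $2^N$ sets $L$, so some $\xi$ satisfies $b_L\le(N+2)e^{-\alpha N/2}$ for all of them.

Use $\psi/\|\psi\|$ as input. Given $L$, measure (5.3) with the $O_\mu$ of a nearest point of $\mathcal P_L$, and with $O_\mu=0$ on the other blocks. Since (5.3) is a contraction, the resulting amplitude is a function of $W$ that is exponentially close to $F_z$ in $L^2$. As $|\chi|\le d$, the risk increases by an exponentially small amount at most. ∎

## VIII. Behaviour of the constant and final result

From $(\sqrt{x_i}+\sqrt{x_j})^2\le2(x_i+x_j)$ and the convexity of $1/x$, we get $v\ge dp/4$, with equality at $\rho=\mathbf 1/d$. Test functions concentrated near that point then show that
$$C_d(k)\ge C_d(0)+\frac{pk}4,\qquad\lim_{k\to\infty}\frac{C_d(k)}k=\frac p4.\tag{8.1}$$

Every sequence $k(N)$ has a subsequence on which $k$ is constant or tends to infinity. In the first case, (6.4) matches (4.1) after optimizing over $f$. In the second, (6.6) matches (3.1) as $\delta\to0$, and (8.1) identifies the constant. Lemma VII.1 carries both upper bounds over to inputs without ancilla below one half. Above one half, we compare (3.2) with (6.6). This proves the following.

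**Theorem VIII.1.** *Fix $d\ge2$, and let $k=k(N)$ satisfy $N-k\to\infty$. For the parallel strategies of Section II, with $C_d(k)$ given by (2.2):*

1. *The optimal risk is*
$$R(N,k)=(1+o(1))\,\frac{C_d(k)}{N(N-k)}.$$
2. *If $\limsup k/N<1/2$, then $R^0(N,k)/R(N,k)\to1$.*
3. *If $k/N\to\varepsilon\in(1/2,1]$, then*
$$\liminf\frac{R^0(N,k)}{R(N,k)}\ge1+\frac{2\varepsilon-1}{\varepsilon d}>1 .$$

*The same statements hold for the worst-case risks over $U$ and $L$.*

Non-integer values of $k$ in (2.2) describe independent losses.

**Corollary VIII.2.** *Fix $d$ and $\kappa\ge0$. If each particle is lost independently with probability $\kappa/N$, the optimal mean cost of a parallel strategy is $(C_d(\kappa)+o(1))/N^2$, with or without an ancilla.*

*Proof.* The number $k$ of losses tends to a Poisson variable of mean $\kappa$, and $\mathcal E_k(f)$ is affine in $k$.

For the lower bound, pass to a subsequence on which $N^2$ times the mean cost has a finite limit and the marginals in Section IV converge. The measure $\pi$, and hence $f$, depends on the input alone. So (4.5) holds with the same $f$ for every $k$, and Fatou's lemma gives the bound $\mathcal E_\kappa(f)$.

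For the upper bound, fix a nonnegative admissible $f$. For $k\le\sqrt N$, both $y$ and $Y$ are bounded below. Then (6.2) with $w=1$, together with (6.5), gives $N^2r=O_f(1+k)$. The probability of $k$ losses is at most $\kappa^k/k!$, so larger $k$ have total probability $o(N^{-2})$. We conclude by (6.4), dominated convergence and Lemma VII.1(a). ∎

For qubits, let $s$ be the length of the Bloch vector and put $u=sf$. Then $C_2(k)$ is the lowest Dirichlet eigenvalue on $(0,1)$ of
$$-u''+k\Big(\frac1{1+\sqrt{1-s^2}}+\frac1{4(1-s^2)}\Big)u .$$
At $k=0$ this gives the known constant $\pi^2$ [3].

## IX. Conclusion

The rate $1/N^2$ survives the loss of any fixed number of particles, with the exact constant $C_d(k)$ and without an ancilla. The multiplicity spaces supply both the reference system and the protection against loss. They remain sufficient as long as the lost fraction is bounded below one half, and they are insufficient above it.

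We have not determined the exact risk without ancilla when the lost fraction tends to one half or more. Our inputs without ancilla are random, and we give no efficient circuit for them. Sequential strategies and growing $d$ are not treated.
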